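# How Long Must a Tournament Last to Find a Safe Lottery?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the players of a tournament can beat each other in cycles, every choice of winner may be sure to lose to somebody. A lottery over the players can do better. We call the smallest probability with which a lottery beats an opponent its *guarantee*; a lottery of guarantee $1/2$ always exists. We ask what guarantee can be found in a given number of rounds, when each of the $n$ players competes at most once per round. The answer is a staircase. For every integer $L\ge1$ and every fixed guarantee strictly between $1/(2L+2)$ and $1/(2L)$, the number of rounds needed to succeed with probability $1-1/n$ is $\Theta(n^{1/L}\log n)$. We also determine how each step joins the next: up to logarithmic factors, the guarantee $(1/2-\epsilon)/L$, for $0<\epsilon\le 1/(2L+2)$, takes $\min\{(n/\epsilon^2)^{1/L},\,n^{1/(L-1)}\}$ rounds.

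**Keywords:** Dueling bandits; parallel rounds; von Neumann winner; maximal lottery

## 1. Introduction

The length of a sports tournament is not decided by the number of its competitions alone. Thousands of competitions can be held on the same day if they involve different players, while a player who must meet a thousand opponents needs a thousand days. Lin and Lu (2018) studied this constraint in the dueling bandit problem, where the players are called arms and each competition has a random outcome. In their model, a *round* is a set of competitions in which no arm appears twice. They showed that, even when the winning probabilities follow no ordering of the arms, $O((1/\epsilon^2)\log(n/(\epsilon\delta)))$ rounds suffice to find with probability $1-\delta$ an $\epsilon$-optimal Borda winner, an arm which does nearly best against a random opponent.

As Lin and Lu point out, without an ordering it is unclear which arm deserves to win. The Borda winner does well on average, but it may lose every time to one particular rival. The game of rock, paper and scissors shows that every single arm can have this weakness. The classical remedy is to select a lottery over the arms. Let us say that a lottery has *guarantee* $v$ if an arm drawn from it beats each fixed opponent with probability at least $v$. By the minimax theorem, the best possible guarantee is always $1/2$. A lottery attaining it is known as a maximal lottery (Fishburn, 1984) or a von Neumann winner (Dudík et al., 2015). Dudík et al. showed that $O((n/\epsilon^2)\log(n/\delta))$ competitions suffice for the guarantee $1/2-\epsilon$; see also the earlier algorithm of Grigoriadis and Khachiyan (1995) for matrix games. This is no more competitions than Lin and Lu use for the Borda winner, so one may hope that they too fit into a few rounds. This leads to our question: what guarantee can a tournament of a given length deliver?

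As far as we know, this question has not been considered. Work on equilibria and winners of general preference matrices counts the total number of queries or competitions (see, for example, Maiti et al., 2023; Saad et al., 2026). Work on batched dueling bandits limits the number of batches, but allows an arm to compete many times within one batch (Agarwal et al., 2017, 2022). Rounds of disjoint comparisons (Feige et al., 1994) and the number of comparisons per item (Afshani et al., 2019) have been studied for totally ordered items, where lotteries are not needed.

Our first result is a mechanism which, for any integer $L\ge1$, reaches the guarantee $(1/2-\epsilon)/L$ in about $(n/\epsilon^2)^{1/L}+1/\epsilon^2$ rounds and $n/\epsilon^2$ competitions, ignoring factors of $L$ and logarithms. The starting point is that many arms can compete against a lottery at once if it is spread over many arms. Such a lottery may do badly against a few exceptional opponents. We pass these to a second stage, and so on, and mix the lotteries of $L$ stages. Done directly, this costs about $n^{1/L}/\epsilon^2$ rounds. To bring $\epsilon$ under the root, we let each stage give partial protection to its own exceptions, so that later stages can treat most of them less accurately. The mechanism appears in Section 2.

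The subroutine of this mechanism combines known ideas. Capping the probabilities of a strategy at the price of a few exceptions is the idea behind smooth boosting (Servedio, 2003) and smooth Nash equilibria (Daskalakis et al., 2023). To give each arm its own accuracy, we use the weighted entropy of multi-scale online learning (Bubeck et al., 2019), with the logarithmic update of Cesa-Bianchi et al. (2007).

Our second result, in Section 3, is that the loss of a factor $L$ is unavoidable. We arrange the arms in divisions of rapidly increasing size, and hide in each division an arm which upsets all the smaller divisions. These cannot play enough competitions to discover it. The change of measure that we use is standard for bandits (Mannor and Tsitsiklis, 2004; Kaufmann et al., 2016); the new part is the instance, which matches the mechanism at every step of the staircase.

Section 4 combines the two results. With error probability $1/n$, the guarantee $0.26$ takes $\Theta(n\log n)$ rounds, so holding competitions in parallel saves only a constant factor. On the other hand, the guarantee $0.24$ takes $\Theta(\sqrt n\log n)$ rounds, and $0.16$ takes $\Theta(n^{1/3}\log n)$. In $\ln^c n$ rounds, for any constant $c\ge3$, the best guarantee is $\Theta(\log\log n/\log n)$.

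## 2. Round-Efficient Lotteries

We begin by describing the problem formally. There are $n\ge2$ arms and an unknown matrix $P$ with entries in $[0,1]$ satisfying $P(x,y)+P(y,x)=1$. Whenever arms $x$ and $y$ compete, $x$ wins with probability $P(x,y)$, independently of everything else. A competition of an arm with itself is simulated by a fair coin. A mechanism may be randomized, and it may choose each round after seeing the outcomes of the earlier ones. At the end it outputs a *lottery*, which is a probability distribution over the arms.

For a nonnegative vector $\nu$ indexed by the arms, we write
$$P(\nu,x)=\sum_y\nu(y)P(y,x)\quad\text{and}\quad P(x,\nu)=\sum_y\nu(y)P(x,y).$$
The guarantee of a lottery $p$ is $\min_xP(p,x)$. Note that every lottery satisfies
$$\sum_xp(x)\,\bigl(2P(x,p)-1\bigr)=0. \tag{1}$$

Our subroutine takes a set of arms, each with its own *tolerance*. It protects against each of them up to that tolerance, except for a list of at most $k$ arms. The longer the list is allowed to be, the fewer rounds it needs. We prove the following in Subsection 2.1.

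**Lemma 1** *Let $0<\eta_0\le1/2$, $k>0$ and $0<\delta<1$ be real numbers. Let $A$ be a set of arms with tolerances $\eta(x)\ge\eta_0$, and let $\Phi=\sum_{x\in A}\eta(x)^{-2}$. There is a procedure which returns a lottery $p$ and a set $W\subseteq A$ with $|W|\le k$, such that with probability at least $1-\delta$,*
$$P(p,x)\ge\tfrac12-\eta(x)\quad\text{for all }x\in A\setminus W.$$
*It uses $O\bigl((\frac{\Phi}{k}+\frac{\log n}{\eta_0^2})\log\frac{n}{\eta_0\delta}\bigr)$ rounds and $O\bigl((\Phi+\frac1{\eta_0^2})\log\frac{n}{\eta_0\delta}\bigr)$ competitions.*

The mechanism has as parameters an integer $L\ge1$, an accuracy $0<\epsilon\le1/4$ and an error probability $0<\delta<1$. Let
$$G=(n/\epsilon^2)^{1/L}\quad\text{and}\quad J=\lceil\log_2(1/\epsilon)\rceil.$$
It runs $L$ stages. Stage $i$ starts with a set $A_i$ of active arms and a tolerance $\eta_i(x)\in[\epsilon,1/4]$ for each of them. Initially, $A_1$ contains all the arms and $\eta_1(x)=\epsilon$. Stage $i$ consists of three steps.

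1. For each $j=1,\dots,J$, call the procedure of Lemma 1 on $A_i$, with
$$\eta(x)=\frac{2^j\eta_i(x)}{2J},\qquad \eta_0=\frac{\epsilon}{J},\qquad k=\frac{G^{L-i}}{4^{j+1}J},$$
and error probability $\delta/(LJ)$. Let $p_{i,j}$ and $W_{i,j}$ be its output.

2. Let $\nu_i=\sum_{j=1}^J2^{-j}p_{i,j}$.

3. Let $A_{i+1}=\bigcup_jW_{i,j}$. For $x\in A_{i+1}$, let $j_i(x)$ be the largest $j$ with $x\in W_{i,j}$, and set
$$\eta_{i+1}(x)=\max\{\epsilon,\ 2^{-j_i(x)-1}\}.$$

The output is $\nu_1+\dots+\nu_L$, scaled to have total weight one.

**Theorem 2** *With probability at least $1-\delta$, the output has guarantee at least $(1/2-\epsilon)/L$. The mechanism uses*
$$O\left(L\left(\Bigl(\frac n{\epsilon^2}\Bigr)^{1/L}+\frac{\log n}{\epsilon^2}\right)\log^4\frac1\epsilon\cdot\log\frac{nL}{\epsilon\delta}\right)$$
*rounds and $O\bigl(\frac{Ln}{\epsilon^2}\log^3\frac1\epsilon\cdot\log\frac{nL}{\epsilon\delta}\bigr)$ competitions.*

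To prove the theorem, we measure the work remaining before stage $i$ by
$$\Phi_i=\sum_{x\in A_i}\eta_i(x)^{-2}.$$
This quantity falls both when an arm becomes inactive and when its tolerance grows. The next lemma, proved in Subsection 2.2, bounds $\Phi_i$ and shows that any growth in tolerance is paid for by protection already obtained. For an arm $x\in A_i\setminus A_{i+1}$, we use the convention $\eta_{i+1}(x)=1/2$.

**Lemma 3** *We always have $\Phi_i\le G^{L-i+1}$ for $1\le i\le L+1$. Moreover, if all the calls in stage $i$ succeed, then $P(\nu_i,x)\ge\eta_{i+1}(x)-\eta_i(x)$ for every $x\in A_i$.*

By a union bound, all the $LJ$ calls succeed with probability at least $1-\delta$, so let us assume that they do. Each arm of $A_{L+1}$ would contribute at least $16$ to $\Phi_{L+1}\le1$, and hence $A_{L+1}$ is empty. Every arm $x$ therefore lies in $A_r\setminus A_{r+1}$ for some $r\le L$, and Lemma 3 gives
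$$\sum_{i=1}^LP(\nu_i,x)\ge\sum_{i=1}^r\bigl(\eta_{i+1}(x)-\eta_i(x)\bigr)=\frac12-\epsilon.$$
Since $\nu_1+\dots+\nu_L$ has total weight at most $L$, the output has the claimed guarantee.

It remains to add up the costs. In call $j$ of stage $i$, the quantity $\Phi$ of Lemma 1 equals $4^{1-j}J^2\Phi_i$. By Lemma 3, it satisfies
$$\Phi\le J^2n/\epsilon^2\quad\text{and}\quad\Phi/k\le16J^3G.$$
With $\Lambda=\log\frac{nL}{\epsilon\delta}$, the call thus takes $O\bigl((J^3G+J^2\epsilon^{-2}\log n)\Lambda\bigr)$ rounds and $O(J^2n\epsilon^{-2}\Lambda)$ competitions. Multiplying by $LJ$ completes the proof of Theorem 2.

### 2.1. Proof of Lemma 1

An arm with $\eta(x)\ge1/2$ satisfies the requirement for every lottery, so we remove such arms from $A$. Let $\kappa=\lfloor k\rfloor+1$. If $|A|<\kappa$, we return $W=A$ and any lottery. Otherwise, define
$$\theta(x)=\frac{\eta(x)}4,\qquad\theta_0=\frac{\eta_0}4,\qquad b(x)=\frac{\theta(x)}{\theta_0^2},\qquad\lambda=\ln\frac{4n}{\theta_0^2\delta},\qquad\tau=\left\lceil\frac{\lambda}{\theta_0^2}\right\rceil.$$
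Let $K$ be the set of lotteries $u$ on $A$ with $u(x)\le1/\kappa$ for all $x$. For a vector $S$ of scores, let
$$F(S,u)=\sum_{x\in A}u(x)\Bigl(S(x)-b(x)\bigl(\lambda-1+\ln u(x)\bigr)\Bigr)\quad\text{and}\quad\Psi(S)=\max_{u\in K}F(S,u),$$
where $0\ln0=0$. The function $F(S,\cdot)$ is strictly concave, so its maximizer is unique. The maximizer has positive coordinates, because $K$ contains the uniform lottery and $-u\ln u$ has infinite slope at zero.

The procedure starts with $S_1=0$ and does the following in iterations $t=1,\dots,\tau$.

1. Let $p_t$ be the maximizer of $F(S_t,\cdot)$ over $K$, and let $\rho_t(x)=\max\{\theta_0^2/\theta(x)^2,\ p_t(x)\}$.

2. Independently for each $x\in A$, with probability $\rho_t(x)$, let $x$ challenge an opponent drawn from $p_t$. Set $X_t(x)=1/\rho_t(x)$ if $x$ wins its challenge, $X_t(x)=-1/\rho_t(x)$ if it loses, and $X_t(x)=0$ if it makes no challenge.

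3. Set $S_{t+1}(x)=S_t(x)+b(x)\ln\bigl(1+X_t(x)/b(x)\bigr)$.

It then returns
$$p=\frac1\tau\sum_{t=1}^\tau p_t\quad\text{and}\quad W=\{x\in A:S_{\tau+1}(x)>4\theta(x)\tau\}.$$
If $|W|>k$, or if the procedure is about to exceed the bounds on rounds or competitions derived below, it instead stops and returns the empty set and any lottery. We show that with probability at least $1-\delta$ this does not happen and the output is correct.

Let $\mathrm E_t$ denote expectation conditioned on the first $t-1$ iterations. We have
$$\mathrm E_t[X_t(x)]=2P(x,p_t)-1,\qquad\mathrm E_t[X_t(x)^2]=\frac1{\rho_t(x)},\qquad\frac{|X_t(x)|}{b(x)}\le\theta(x)\le\frac18.$$
In particular, the logarithm in Step 3 is well defined. All our tail bounds come from one consequence of Markov's inequality: if $Z_t$ is determined by the first $t$ iterations and $\mathrm E_t[e^{Z_t}]\le1$ for every $t$, then
$$\Pr\left[\sum_{t=1}^\tau Z_t>\lambda\right]\le e^{-\lambda}. \tag{2}$$
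We will apply (2) at most $n+3$ times. As $(n+3)e^{-\lambda}\le\delta$, we may assume that none of these events occurs.

First, let us bound the size of $W$. We use the elementary inequality
$$u\ln(c/u)+u\le c\qquad\text{for }u\ge0\text{ and }c>0. \tag{3}$$
With $c=e^{-\lambda}$, it gives $\Psi(S_1)\le e^{-\lambda}\sum_xb(x)\le1$. For any $u\in K$, the derivative of $F(S_t,\cdot)$ at its maximizer $p_t$ in the direction $u-p_t$ is nonpositive. Expanding around $p_t$ therefore gives
$$F(S_t,u)\le\Psi(S_t)-\sum_xb(x)\left(u(x)\ln\frac{u(x)}{p_t(x)}-u(x)+p_t(x)\right).$$
Now add $\sum_xu(x)(S_{t+1}(x)-S_t(x))$ to both sides, apply (3) with $c=p_t(x)(1+X_t(x)/b(x))$, and maximize over $u$. We obtain
$$\Psi(S_{t+1})\le\Psi(S_t)+\sum_xp_t(x)X_t(x). \tag{4}$$

The terms of the last sum are conditionally independent, and their means add up to zero by (1). Since $\rho_t(x)\ge p_t(x)$, each term has absolute value at most one, and their second moments add up to at most one. From $e^y\le1+y+y^2$ for $|y|\le1$, we get
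$$\mathrm E_t\left[\exp\Bigl(\theta_0\sum_xp_t(x)X_t(x)-\theta_0^2\Bigr)\right]\le1.$$
Then (2) and (4) imply
$$\Psi(S_{\tau+1})\le1+\theta_0\tau+\lambda/\theta_0\le3\theta_0\tau.$$
If $|W|\ge\kappa$, the uniform lottery on $W$ belongs to $K$. As $b(x)\lambda\le\theta(x)\tau$, it would give
$$\Psi(S_{\tau+1})\ge\frac1{|W|}\sum_{x\in W}\bigl(S_{\tau+1}(x)-b(x)\lambda\bigr)>3\theta_0\tau,$$
a contradiction. Hence $|W|\le\kappa-1\le k$.

Next, let us show that $p$ protects against the arms outside $W$. Fix $x\in A$ and write $Y_t=X_t(x)/b(x)$. Since $\rho_t(x)\ge\theta_0^2/\theta(x)^2$, we have $\mathrm E_t[Y_t^2]\le\theta_0^2$. Because $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$, we can apply (2) to
$$Z_t=-\ln(1+Y_t)+\mathrm E_t[Y_t]-2\theta_0^2.$$
This gives $\sum_t\mathrm E_t[Y_t]\le\sum_t\ln(1+Y_t)+3\theta_0^2\tau$. After multiplying by $b(x)$, it reads
$$\tau\bigl(2P(x,p)-1\bigr)\le S_{\tau+1}(x)+3\theta(x)\tau.$$
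For $x\notin W$, the right side is at most $7\theta(x)\tau$, and so $P(p,x)\ge\frac12-\frac72\theta(x)\ge\frac12-\eta(x)$.

Finally, let us count competitions and rounds. A sum $N$ of independent indicators satisfies $\mathrm E[e^N]\le e^{2\mathrm E[N]}$. The number of challenges in iteration $t$ is conditionally such a sum, with mean
$$\sum_x\rho_t(x)\le\eta_0^2\Phi+1=:\mu.$$
By (2), there are at most $2\mu\tau+\lambda$ competitions in total, which is within the claimed bound.

The number of times that a given arm is drawn as an opponent in iteration $t$ is also such a sum, with mean at most $\mu/\kappa$. If $D_t$ is the largest of these numbers, then $\mathrm E_t[e^{D_t}]\le ne^{2\mu/\kappa}$, and (2) gives
$$\sum_tD_t\le\tau(2\mu/\kappa+\ln n)+\lambda.$$
Each arm is in at most $D_t+1$ competitions of iteration $t$, so each competition shares an arm with at most $2D_t$ others. A greedy schedule thus fits the iteration into $2D_t+1$ rounds. Since $\kappa\ge\max\{k,1\}$, the total number of rounds is $O(\lambda\Phi/k+\lambda\eta_0^{-2}\log n)$, as required.

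### 2.2. Proof of Lemma 3

We have $\Phi_1=n/\epsilon^2=G^L$. For $1\le i\le L$, an arm with $j_i(x)=j$ belongs to $W_{i,j}$ and contributes at most $4^{j+1}$ to $\Phi_{i+1}$. By the choice of $k$ in Step 1,
$$\Phi_{i+1}\le\sum_{j=1}^J4^{j+1}|W_{i,j}|\le G^{L-i}.$$

For the second claim, fix $x\in A_i$, and let $h=j_i(x)$ if $x\in A_{i+1}$ and $h=0$ otherwise. In both cases $\eta_{i+1}(x)=\max\{\epsilon,2^{-h-1}\}$. The arm $x$ is outside $W_{i,j}$ for every $j>h$, so
$$P(\nu_i,x)\ge\sum_{j=h+1}^J2^{-j}\left(\frac12-\frac{2^j\eta_i(x)}{2J}\right)\ge2^{-h-1}-2^{-J-1}-\frac{\eta_i(x)}2\ge2^{-h-1}-\eta_i(x),$$
where the last step uses $2^{-J}\le\epsilon\le\eta_i(x)$. We also have $P(\nu_i,x)\ge0\ge\epsilon-\eta_i(x)$. The two bounds together prove the claim.

## 3. Lower Bounds

We now show that the mechanism of the previous section cannot be made much faster. Throughout this section, we fix $0<\delta\le1/3$ and a mechanism which, on every matrix, outputs a lottery of guarantee at least $v$ with probability at least $1-\delta$. We assume only that no arm ever takes part in more than $T$ competitions. This holds in particular for a mechanism with $T$ rounds.

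**Theorem 4** *Let $L\ge1$ be an integer.*

*(a) If $L$ and $v>1/(2L+2)$ are fixed and $n$ is large enough, then $T=\Omega(n^{1/L}\log(1/\delta))$.*

*(b) If $v\ge(1/2-\epsilon)/L$, where $0<\epsilon\le1/(32L)$ and $n\ge\max\{100,\epsilon^{-2(L-1)}\}$, then*
$$T=\Omega\left(\Bigl(\frac n{\epsilon^2}\Bigr)^{1/L}\frac{\log(1/\delta)}{L^3\log(1/\epsilon)}\right).$$

Both parts come from one family of instances, whose analysis is summarized in the following lemma. Its proof is given in Subsection 3.1.

**Lemma 5** *Let $L\ge1$ and $m,s\ge2$ be integers with $ms^{L-1}\le n$, and let $0\le\alpha<1/2$ and $0<\gamma<1$. If*
$$v>\frac1{2L}-\frac{\alpha}{2L(L-(L-1)\alpha)}+\gamma+\frac{10\alpha}{m-1}+\frac{10}{m(s-1)}, \tag{5}$$
*then*
$$T\left(\frac{8\alpha^2}{(1-2\alpha)(m-1)}+\frac{(L-1)\ln(1/\gamma)}{s-1}\right)\ge\frac12\ln\frac1\delta. \tag{6}$$

For part (a), note that the sum of the first two terms on the right of (5) tends to $1/(2L+2)$ as $\alpha$ tends to $1/2$. We can therefore fix constants $\alpha$ and $\gamma$ for which the sum of the first three terms is less than $v$. With $m=s=\lfloor n^{1/L}\rfloor$, condition (5) holds for large $n$, and (6) gives the claim.

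For part (b), let $\alpha=8L\epsilon\le1/4$ and $\gamma=\epsilon/L$. The term subtracted in (5) is at least $\alpha/(2L^2)=4\epsilon/L$, so (5) holds once each of its last two terms is less than $\epsilon/L$. When $L=1$, this is the case for $m=n$ and $s=\lceil1/\epsilon\rceil+1$, and (6) gives $T=\Omega(n\epsilon^{-2}\log(1/\delta))$.

When $L\ge2$, let $G=(n/\epsilon^2)^{1/L}$. Our assumptions imply $G\ge1/\epsilon^2\ge1024L^2$. We take
$$m=\lceil100L^2\epsilon^2G\rceil\quad\text{and}\quad s=\lfloor G/(101L^2)\rfloor.$$
Then $m\le101L^2\epsilon^2G$, so that $ms^{L-1}\le\epsilon^2G^L=n$. Moreover, $m-1\ge99L^2\epsilon^2G\ge99L^2$ and $s-1\ge G/(130L^2)$. It follows that
$$\frac{10\alpha}{m-1}\le\frac{80\epsilon}{99L}<\frac\epsilon L\quad\text{and}\quad\frac{10}{m(s-1)}\le13\epsilon^2<\frac\epsilon L,$$
and (5) holds. The factor multiplying $T$ in (6) is at most $(11+130L^3\ln(L/\epsilon))/G$. As $L\le1/\epsilon$, Theorem 4 follows.

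### 3.1. Proof of Lemma 5

Partition the arms into divisions $V_0,\dots,V_L$ as follows. The division $V_0$ consists of one arm $x_0$. For $1\le i<L$, the union $V_0\cup\dots\cup V_i$ has $ms^{i-1}$ arms, and $V_L$ contains all the remaining arms. We say that $V_j$ is *above* $V_i$ if $j<i$. Then $|V_1|\ge m-1$, and for $2\le i\le L$,
$$|V_i|\ge(s-1)\sum_{j<i}|V_j|\ge m(s-1). \tag{7}$$

We first define a reference matrix $P^0$. Two arms of the same division beat each other with probability $1/2$. The arm $x_0$ beats each arm of $V_1$ with probability $1/2+\alpha$. For $i\ge2$, each arm of $V_i$ always loses to each arm above it.

Next, choose $x_i\in V_i$ uniformly and independently for $i=1,\dots,L$, and obtain a matrix $P^1$ from $P^0$ by two changes:

- $x_1$ beats $x_0$ with probability $1/2+\alpha$;
- for $i\ge2$, $x_i$ beats each arm above it with probability $1-\gamma$.

Let $Q_0$ and $Q_1$ be the joint distributions of $(x_1,\dots,x_L)$ and the entire run of the mechanism, including its output $p$, when the competitions follow $P^0$ and $P^1$, respectively. Consider the following event, which is defined in the same way under both distributions.

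- Event $B$: the guarantee of $p$ with respect to $P^1$ is less than $v$.

Since the mechanism is correct on every matrix, $Q_1(B)\le\delta$. We will show that $B$ is likely under $Q_0$, so that the two distributions must be far apart.

Let $g$ be the guarantee of $p$ with respect to $P^1$. Write $w_i=\sum_{x\in V_i}p(x)$ and $z=\sum_{i\ge2}p(x_i)$. From the definition of $P^1$,
$$\begin{aligned}
P^1(p,x_0)&\le\tfrac12w_0+(\tfrac12-\alpha)w_1+2\alpha p(x_1)+z,\\
P^1(p,x_1)&\le(\tfrac12-\alpha)w_0+\tfrac12w_1+z,\\
P^1(p,x_i)&\le\tfrac12w_i+\gamma+z\qquad\text{for }2\le i\le L.
\end{aligned}$$
Let $y=\gamma+\alpha p(x_1)+z$. The average of the first two lines gives $w_0+w_1\ge2(g-y)/(1-\alpha)$, and the third line gives $w_i\ge2(g-y)$ for $i\ge2$. As the weights add up to one,
$$g-y\le\frac1{2\bigl(L-1+\frac1{1-\alpha}\bigr)}=\frac1{2L}-\frac\alpha{2L(L-(L-1)\alpha)}.$$
Under $Q_0$, the output is independent of $x_1,\dots,x_L$. Thus, by the bounds on the sizes of the divisions, $\alpha p(x_1)+z$ has expectation at most $\frac\alpha{m-1}+\frac1{m(s-1)}$. By Markov's inequality, it is at most ten times this bound with probability at least $0.9$, and in that case (5) implies $g<v$. Hence $Q_0(B)\ge0.9$.

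Let $\mathrm{kl}(a,b)$ denote the relative entropy between Bernoulli distributions with means $a$ and $b$. By the data processing inequality and $\delta\le1/3$,
$$\mathrm{KL}(Q_0\|Q_1)\ge\mathrm{kl}(0.9,\delta)\ge0.9\ln\frac1\delta-0.33\ge\frac12\ln\frac1\delta. \tag{8}$$

On the other hand, let $N_i$ be the number of competitions between $x_i$ and the arms above it. These are the only competitions on which $P^0$ and $P^1$ differ, so the chain rule for relative entropy gives
$$\mathrm{KL}(Q_0\|Q_1)=\mathrm E_{Q_0}[N_1]\cdot\mathrm{kl}(\tfrac12+\alpha,\tfrac12-\alpha)+\sum_{i=2}^L\mathrm E_{Q_0}[N_i]\cdot\mathrm{kl}(1,\gamma).$$
The arms above $V_i$ take part in at most $T\sum_{j<i}|V_j|$ competitions altogether. Under $Q_0$, the arm $x_i$ is uniform in $V_i$ and independent of the run. Therefore $\mathrm E_{Q_0}[N_1]\le T/(m-1)$, and by (7), $\mathrm E_{Q_0}[N_i]\le T/(s-1)$ for $i\ge2$. Finally,
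$$\mathrm{kl}(\tfrac12+\alpha,\tfrac12-\alpha)=2\alpha\ln\frac{1+2\alpha}{1-2\alpha}\le\frac{8\alpha^2}{1-2\alpha}\quad\text{and}\quad\mathrm{kl}(1,\gamma)=\ln\frac1\gamma.$$
Combining these bounds with (8) yields (6).

## 4. The Optimal Number of Rounds

We can now answer the question of the introduction. Let $R(n,v,\delta)$ be the least number of rounds in which some mechanism, on every matrix with $n$ arms, finds a lottery of guarantee at least $v$ with probability at least $1-\delta$. Every $v\in(0,1/2)$ can be written in exactly one way as
$$v=\frac{1/2-\epsilon}L,\qquad\text{with an integer }L\ge1\text{ and }0<\epsilon\le\frac1{2L+2}.$$
Let us fix $L$ and take $n$ large enough. If $\epsilon<1/(2L+2)$ is also fixed, Theorems 2 and 4(a) place $R(n,v,\delta)$ between $\Omega(n^{1/L}\log(1/\delta))$ and $O(n^{1/L}\log(n/\delta))$ for every $\delta\le1/3$. These bounds match when $\delta\le1/n$.

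Now let $\epsilon$ be arbitrary, and let $\delta=1/3$. Define $\epsilon_1=0$ and $\epsilon_L=n^{-1/(2L-2)}$ for $L\ge2$, so that $(n/\epsilon_L^2)^{1/L}=n^{1/(L-1)}$ for $L\ge2$. We distinguish two cases.

Suppose first that $\epsilon\ge\epsilon_L$. Then $1/\epsilon^2\le(n/\epsilon^2)^{1/L}$, so Theorem 2 gives the upper bound $(n/\epsilon^2)^{1/L}$ up to logarithmic factors. If $\epsilon\le1/(32L)$, Theorem 4(b) matches it. If $\epsilon>1/(32L)$, then $(n/\epsilon^2)^{1/L}=\Theta(n^{1/L})$. Since $v\ge1/(2L+2)$, we can apply Theorem 4(b) with $L+1$ and $\epsilon_{L+1}$, which gives the lower bound $\Omega(n^{1/L}/\log n)$.

Suppose next that $\epsilon<\epsilon_L$, so that $L\ge2$. Theorem 4(b), applied with $\epsilon_L$, gives the lower bound $\Omega(n^{1/(L-1)}/\log n)$. Theorem 2, applied with $L-1$ stages and accuracy $1/(2L)$, reaches the guarantee $1/(2L)>v$ in $O(n^{1/(L-1)}\log n)$ rounds. We have thus proved our main theorem.

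**Theorem 6** *Fix an integer $L\ge1$.*

*(a) For every fixed $v$ with $\frac1{2L+2}<v<\frac1{2L}$, all large $n$ and all $0<\delta\le1/n$,*
$$R(n,v,\delta)=\Theta\left(n^{1/L}\log\frac1\delta\right).$$

*(b) For all large $n$, uniformly over $0<\epsilon\le\frac1{2L+2}$,*
$$R\left(n,\frac{1/2-\epsilon}L,\frac13\right)=\widetilde\Theta\left(\min\left\{\Bigl(\frac n{\epsilon^2}\Bigr)^{1/L},\ n^{1/(L-1)}\right\}\right).$$
*Here the second term is omitted when $L=1$, and $\widetilde\Theta$ hides factors polylogarithmic in its argument.*

Our bounds also cover much shorter tournaments, for which $L$ grows with $n$. Let $T$ be an integer with $\ln^3n\le T\le n$. With $\epsilon=1/4$, $\delta=1/3$ and $L=\lceil3\ln n/\ln T\rceil$, Theorem 2 gives the guarantee $1/(4L)$ in $O(LT^{1/3}\log n)=O(T/\log T)$ rounds, which is at most $T$ for large $n$.

For the converse, take $L=\lfloor\ln n/(3\ln T)\rfloor$. If $L\le1$, then $\ln T/\ln n>1/6$, and it suffices to note that no guarantee exceeds $1/2$. Otherwise, apply Lemma 5 with $\alpha=0$, $\gamma=1/L$, $m=2$ and $s=T^3$. Since $L\le T^{1/3}$, for large $n$ condition (5) holds with $v=2/L$ while (6) fails. The guarantee $2/L$ is therefore out of reach, and we obtain the following.

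**Corollary 7** *For large $n$ and $\ln^3n\le T\le n$, the best guarantee that a mechanism with $T$ rounds can achieve on every matrix with probability at least $2/3$ is $\Theta(\log T/\log n)$.*

Let us remark that our lower bounds use only the number of competitions per arm. Theorem 6 and Corollary 7 therefore hold unchanged for that measure, which Lin and Lu (2018) proposed as a measure of fairness to the players. We have not determined the logarithmic factors in Theorem 6(b).

## References

P. Afshani, R. Fagerberg, D. Hammer, R. Jacob, I. Kostitsyna, U. Meyer, M. Penschuck, and N. Sitchinava. Fragile complexity of comparison-based algorithms. In *Proceedings of the 27th European Symposium on Algorithms (ESA'19)*, 2019.

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *Proceedings of the 30th Conference on Learning Theory (COLT'17)*, pages 39–75, 2017.

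A. Agarwal, R. Ghuge, and V. Nagarajan. Batched dueling bandits. In *Proceedings of the 39th International Conference on Machine Learning (ICML'22)*, 2022.

S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. *Journal of Machine Learning Research*, 20, 2019.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

C. Daskalakis, N. Golowich, N. Haghtalab, and A. Shetty. Smooth Nash equilibria: Algorithms and complexity. arXiv:2309.12226, 2023.

M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *Proceedings of the 28th Conference on Learning Theory (COLT'15)*, 2015.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

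P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51(4):683–692, 1984.

M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2):53–58, 1995.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

C.-C. Lin and C.-J. Lu. Efficient mechanisms for peer grading and dueling bandits. In *Proceedings of the 10th Asian Conference on Machine Learning (ACML'18)*, PMLR 95, pages 740–755, 2018.

A. Maiti, R. Boczar, K. Jamieson, and L. J. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236, 2023.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

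E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

R. A. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648, 2003.
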